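\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ccF}{\mathscr{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\TS}{\mathcal{S}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\LR}{\mathsf{L}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\h}{\mathsf{h}}

\begin{document}
\title{Max-Min Optimum Shewhart Tests for\\ General Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize the worst-case probability of immediately detecting a change in a hidden Markov model, subject to a bound on the average false alarm period. Moustakides formulated four versions of this problem, according to the data seen by the mechanism that imposes the change. He solved them when the nominal observations are i.i.d.\ and independent of the hidden state. We remove this assumption and characterize exactly optimum tests for all four versions. They compare a weighted likelihood ratio with a data-dependent threshold. Unlike in the i.i.d.\ case, the four problems do not reduce to two, and memoryless tests can lose an unbounded factor in detection probability.
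\end{abstract}

\section{Introduction}
Let $\{z_t\}_{t\geq0}$ be an unobserved Markov process and $\{\xi_t\}_{t\geq1}$ the observations it generates, both with values in Polish spaces. The state $z_0$ has an arbitrary law $p_0$. For $t\leq\tau$, where $\tau\geq0$ is the changetime, $z_t$ is drawn from a kernel $\g_\infty(dz_t|z_{t-1})$ and then $\xi_t$ from a pdf $\f_\infty(\xi_t|z_t)$. For $t>\tau$ these are replaced by $\g_0$ and $\f_0$. The pdfs are jointly measurable and refer to a $\sigma$-finite measure $d\xi$. We write $\Pro_t$ for the law of this hidden Markov model (HMM) when $\tau=t$ and $\Pro_\infty$ when there is no change. The symbol $\Exp$ and the qualifier ``a.s.'' always refer to $\Pro_\infty$.

The detector sees $\ccF^\xi_t=\sigma\{\xi_1,\ldots,\xi_t\}$ and wants to stop at time $\tau+1$. The time $\tau$ is chosen by a \emph{change-imposing mechanism}, which may see neither process, the observations, the states, or both. Moustakides \cite{M19} solved the four resulting max-min problems under the assumption
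\begin{equation}
\f_\infty(\xi|z)=\f_\infty(\xi),\qquad p_0\text{ stationary for }\g_\infty.
\label{eq:iid}
\end{equation}
The nominal data are then i.i.d.\ and reveal nothing about the state, and two memoryless Shewhart tests solve all four problems. The second test uses a least favorable prior whose existence is not proved in \cite{M19}.

We drop both parts of \eqref{eq:iid}. Under an integrability condition that covers \eqref{eq:iid}, finite-state HMMs and stable linear Gaussian models, we prove that an optimum test exists for \emph{every} mechanism, and we give a dual formula for its performance (Theorem~\ref{th:2}). We then identify the optimum tests for the four criteria (Theorem~\ref{th:3}).

\section{Performance Measure}
Let $\ccF^z_t=\sigma\{z_0,\ldots,z_t\}$ and $\ccF^{\xi,z}_t=\ccF^\xi_t\vee\ccF^z_t$. A mechanism is described by a filtration $\ccF^w_t\subseteq\ccF^{\xi,z}_t$. A test is an $\{\ccF^\xi_t\}$-stopping time $T\geq1$, possibly using private independent randomization. As in \cite{M19}, its performance is
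\[
\cP(T)=\inf_{t\geq0}\operatorname{ess\,inf}\Pro_t(T=t+1|T>t,\ccF^w_t),
\]
with the essential infimum taken where $\Pro_\infty(T>t|\ccF^w_t)>0$. The problem is
\begin{equation}
\sup_T\cP(T)\quad\text{subject to}\quad\Exp[T]\geq\gamma>1.
\label{eq:problem}
\end{equation}
The four criteria $\cP_l$ of \cite{M19} correspond to
\begin{align*}
&\text{i) }\ccF^w_t\text{ trivial},&&\text{ii) }\ccF^w_t=\ccF^\xi_t,\\
&\text{iii) }\ccF^w_t=\ccF^z_t,&&\text{iv) }\ccF^w_t=\ccF^{\xi,z}_t.
\end{align*}
In iii) and iv) the mechanism sees $z_0$, as is implicit in the proofs of \cite{M19}.

It is convenient to exchange objective and constraint. Call $T$ \emph{$\beta$-feasible} if $\cP(T)\geq\beta$, and let
\begin{equation}
\Gamma(\beta)=\sup\{\Exp[T]:\ \cP(T)\geq\beta\}.
\label{eq:Gamma}
\end{equation}
We identify $T$ with its survival process $s_t=\Pro_\infty(T>t|\ccF^\xi_t)$, so that $\Exp[T]=\sum_{t\geq0}\Exp[s_t]$. Every adapted sequence $1=s_0\geq s_1\geq\cdots\geq0$ arises from a test: stop when $s_t$ falls below an independent uniform variable.

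For $j=0,\infty$ define the one-step pdfs
\[
\textstyle\h_j(\xi|z)=\int\f_j(\xi|z')\g_j(dz'|z),
\]
and put $\h_j(\xi|\pi)=\int\h_j(\xi|z)\pi(dz)$ for a measure $\pi$. We assume throughout that likelihood ratios exist, meaning that $\h_0(\xi|z)=0$ whenever $\h_\infty(\xi|z)=0$. Let
\[
\ell_t=\frac{\h_0(\xi_t|z_{t-1})}{\h_\infty(\xi_t|z_{t-1})},\qquad d_t=(1-\beta)s_{t-1}-s_t .
\]
Finally, let $\cC_t$ be the $L^1(\Pro_\infty)$-closure of the convex cone
\[
\big\{\Exp[\lambda\ell_t|\ccF^\xi_t]:\ 0\leq\lambda\in L^1(\ccF^w_{t-1})\big\}.
\]
We call its elements \emph{weights}. They are the unnormalized likelihood ratios that the mechanism can produce, or approximate, by choosing the circumstances of a change at time $t-1$.

\begin{lemma}\label{lem:1}
A test is $\beta$-feasible if and only if $\Exp[\Lambda_td_t]\geq0$ for all $t\geq1$ and all $\Lambda_t\in\cC_t$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

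Probability maximization goes back to Bojdecki \cite{Boj}. For independent data, Criteria i) and ii) were solved in \cite{PK,M14}. Fully observed Markov data were treated in \cite{M15}, and our test for Criterion ii) has the shape found there, with the filter in place of the latest sample. Tajer and Heydari \cite{TH} allow longer detection windows but keep the data independent. For HMMs with dependent nominal data, the results we know of concern the delay and are asymptotic \cite{Fuh,FT} or Bayesian \cite{FJM}. Survival processes, a frontier like \eqref{eq:Gamma}, and existence through weak* compactness and a tail bound were used by Tajer \cite{Taj} for Pollak's delay with i.i.d.\ data, where threshold rules are obtained for truncated problems. We use the same devices, and we prove duality and the threshold form for the untruncated HMM problem.

\section{Candidate Tests}
Let $p_t$ be the nominal filter, that is, the law of $z_t$ given $\ccF^\xi_t$ under $\Pro_\infty$. It satisfies $p_t=\Pi(p_{t-1},\xi_t)$, where
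\[
\Pi(p,\xi)(dz')=\frac{\f_\infty(\xi|z')\int\g_\infty(dz'|z)p(dz)}{\h_\infty(\xi|p)}
\]
and $\Pi(p,\xi)=p$ if the denominator is $0$ or $\infty$. The choice $\lambda=1$ shows that every $\cC_t$ contains
\[
\LR_t=\Exp[\ell_t|\ccF^\xi_t]=\frac{\h_0(\xi_t|p_{t-1})}{\h_\infty(\xi_t|p_{t-1})}.
\]
Fix $\beta\in(0,1)$ for the rest of this section.

For Criteria ii) and iv) we use dynamic programming on the filter. Among the functions $\varphi(\xi)\in[0,1]$, read as stopping probabilities, define
\begin{align*}
\cA_{\rm ii}(p)&=\textstyle\{\varphi:\int\varphi(\xi)\h_0(\xi|p)d\xi\geq\beta\},\\
\cA_{\rm iv}(p)&=\textstyle\{\varphi:\int\varphi(\xi)\h_0(\xi|z)d\xi\geq\beta\text{ for $p$-a.e. }z\}.
\end{align*}
For $l={\rm ii,iv}$ consider the equation
\begin{equation}
\nu(p)=1+\!\sup_{\varphi\in\cA_l(p)}\int\!\big(1-\varphi(\xi)\big)\nu\big(\Pi(p,\xi)\big)\h_\infty(\xi|p)d\xi.
\label{eq:bellman}
\end{equation}
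Let $\nu^0=0$, and obtain $\nu^{n+1}$ by inserting $\nu^n$ in the right hand side. These iterates increase to a solution, which is the one we denote by $\nu$. Let $\varphi_p$ be a maximizer in \eqref{eq:bellman}, measurable in $p$. The candidate test $\TS_l$ stops at time $t$ with probability $\varphi_{p_{t-1}}(\xi_t)$. We will see that, apart from randomization at ties, it has the form
\begin{equation}
\TS_l=\inf\Big\{t>0:\ c(p_{t-1})\frac{\h_0(\xi_t|\pi_{p_{t-1}})}{\h_\infty(\xi_t|p_{t-1})}\geq\nu(p_t)\Big\}
\label{eq:S24}
\end{equation}
for some $c(p)>0$ and probability measures $\pi_p$. The threshold $\nu(p_t)$ is the expected run length that a false alarm at time $t$ would forfeit.

Under Criteria i) and iii) the constraints couple different observation histories, so we work with a whole sequence of weights $\Lambda=\{\Lambda_t\}$, $\Lambda_t\in\cC_t$. For $U\geq0$ define the monotone operators
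\[
\D_tU=1+\Exp[\max\{U,\Lambda_t\}-\beta\Lambda_t|\ccF^\xi_{t-1}]
\]
and the thresholds
\begin{equation}
V_t=V_t(\Lambda)=\lim_{N\to\infty}\D_{t+1}\cdots\D_N0 .
\label{eq:V}
\end{equation}
The limit is increasing, $V_{t-1}=\D_tV_t$, and $V_0(\Lambda)\in[1,\infty]$ is a nonrandom convex function of $\Lambda$. A \emph{Shewhart test for $\Lambda$} is a test that a.s.\ stops when $\Lambda_t>V_t$ and continues when $\Lambda_t<V_t$. These definitions make sense for every mechanism.

For Criterion i) the weights are $\Lambda_t=c_t\LR_t$ with constants $c_t\geq0$. Since the filter is a Markov process, $V_t$ is then a function of $(t,p_t)$. For Criterion iii) let $x=(z_1,\ldots,z_{t-1})$ if $t\geq2$ and $x=z_0$ if $t=1$, and let $\mathcal X_t$ be the support of the nominal law of $x$. To a finite measure $\pi$ on $\mathcal X_t$ we associate
\begin{equation}
\Lambda^\pi_t=\frac{\int\h_0(\xi_t|z_{t-1})\prod_{k=1}^{t-1}\f_\infty(\xi_k|z_k)\,\pi(dx)}{\prod_{k=1}^t\h_\infty(\xi_k|p_{k-1})}.
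\label{eq:mix}
\end{equation}
Thus the prior on states used in \cite{M19} becomes a measure on hidden paths.

\section{Max-Min Optimality}
Our basic condition is the following.

\smallskip\noindent\textbf{(A)} For every $\epsilon>0$ there is a nonnegative, uniformly integrable, $\{\ccF^\xi_t\}$-adapted process $\{W_t\}$ such that
\[
\Exp[\max\{W_t,\LR_t\}|\ccF^\xi_{t-1}]\leq W_{t-1}+\epsilon,\qquad t\geq1 .
\]

Some condition is needed for an optimum to exist. If $z_t=t$, $\f_\infty\sim\mathcal N(0,1)$ and $\f_0(\cdot|z)\sim\mathcal N(z,1)$, then every $\beta<1$ is achieved with $\Exp[T]=\infty$, whereas $\beta=1$ forces $T=1$. To check (A), let
\[
\textstyle\omega_K(z)=\int\big(\h_0(\xi|z)-K\h_\infty(\xi|z)\big)^+d\xi,
\]
which lies in $[0,1]$ and decreases to $0$ as $K\to\infty$.

\begin{lemma}\label{lem:2}
Condition (A) holds under \eqref{eq:iid}. It also holds if there are a function $u\geq0$ and constants $0\leq\theta<1$, $b>0$ such that $\int u(z')\g_\infty(dz'|z)\leq\theta u(z)+b$, the sequence $\{u(z_t)\}$ is uniformly integrable, and $\omega_K\to0$ uniformly on each set $\{u\leq r\}$.
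\end{lemma}
\begin{proof}See the Appendix.\end{proof}

Finite-state models are covered by $u=0$. Stable linear Gaussian models with nondegenerate observation noise are covered by a quadratic $u$ and Dini's theorem.

A second condition, similar to Lehmann's \cite{Leh}, serves only to produce least favorable measures for Criteria iii) and iv). It is automatic for finite-state models.

\smallskip\noindent\textbf{(C)} The state space is locally compact and, for each $\xi$, the functions $\f_\infty(\xi|\cdot)$ and $\h_0(\xi|\cdot)$ are continuous and vanish at infinity.
\smallskip

We begin with an upper bound that needs neither condition.

\begin{theorem}\label{th:1}
Consider any mechanism, any $\beta\in(0,1)$ and any weights $\Lambda$. Every $\beta$-feasible test satisfies $\Exp[T]\leq V_0(\Lambda)$. If the two sides are finite and equal, then $T$ is a Shewhart test for $\Lambda$ and $\Exp[\Lambda_td_t]=0$ for all $t$.
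\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Optimizing over the weights leaves no gap.

\begin{theorem}\label{th:2}
Assume (A) and consider any mechanism. On $(0,1]$ the function $\Gamma$ is finite, continuous and strictly decreasing, and the supremum in \eqref{eq:Gamma} is attained. For $\beta\in(0,1)$,
\begin{equation}
\Gamma(\beta)=\inf_\Lambda V_0(\Lambda).
\label{eq:dual}
\end{equation}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Stopping at each time with probability $\beta$ shows that $\Gamma(\beta)\geq1/\beta$. Hence for every $\gamma>\Gamma(1)$ the equation $\Gamma(\beta)=\gamma$ has exactly one root. This root is the value of \eqref{eq:problem}, and the solutions of \eqref{eq:problem} are precisely the maximizers in \eqref{eq:Gamma}. If $\gamma\leq\Gamma(1)$, certain detection is possible. That case does not occur when $\h_0$ and $\h_\infty$ have the same zeros, since then $\Gamma(1)=1$. We can now state our main result.

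\begin{theorem}\label{th:3}
Assume (A), let $\gamma>\Gamma_l(1)$, and let $\beta=\beta_l$ be the root of $\Gamma_l(\beta)=\gamma$. Problem \eqref{eq:problem} has value $\beta_l$ and is solved as follows.

a) For $l={\rm ii,iv}$ we have $\Gamma_l=\nu(p_0)$ on $(0,1)$, and $\TS_l$ is well defined and optimum. For $l={\rm ii}$ it has the form \eqref{eq:S24} with $\pi_p=p$. For $l={\rm iv}$ it has this form whenever (C) holds for $\h_0$. The measure $\pi_p$ is then concentrated on the states $z\in\operatorname{supp}p$ with $\int\varphi_p(\xi)\h_0(\xi|z)d\xi=\beta$.

b) For $l={\rm i}$ the infimum in \eqref{eq:dual} is attained by $\Lambda_t=c_t\LR_t$ with all $c_t>0$. For $l={\rm iii}$, under (C), it is attained by weights $\Lambda_t=\Lambda_t^{\pi_t}$ of the form \eqref{eq:mix}. In both cases optimum tests exist, and all of them are Shewhart tests for $\Lambda$. If ties have probability zero, the a.s.\ unique optimum is
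\[
\TS_l=\inf\{t>0:\ \Lambda_t\geq V_t\}.
\]
For $l={\rm i}$ every optimum test has detection probability exactly $\beta$ at every changetime.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Suppose that the smallest false alarm probability
\begin{equation}
\textstyle a=\min_{\varphi\in\cA_l(p)}\int\varphi(\xi)\h_\infty(\xi|p)d\xi
\label{eq:a}
\end{equation}
is the same for all values $p$ of the filter. Then $\nu^{n+1}=1+(1-a)\nu^n$, and the threshold is the constant $1/a$.

This observation recovers the result of \cite{M19}. Under \eqref{eq:iid} we have $p_t=p_0$, so $\TS_{\rm ii}$ and $\TS_{\rm iv}$ are the two memoryless tests of that paper. Moreover, take a test that is feasible for iii) and average its stopping probability at time $t$ over the surviving histories. The past observations are independent of the states, so the average lies in $\cA_{\rm iv}(p_0)$ and $\Exp[s_t]\leq(1-a)\Exp[s_{t-1}]$. Hence $\beta_{\rm iii}=\beta_{\rm iv}$, whether or not a least favorable prior exists. In the same way $\beta_{\rm i}=\beta_{\rm ii}$. Both equalities can fail without \eqref{eq:iid}, as we show next.

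\section{Examples}
A binary chain separates i) from ii). Let $z_0=1$ and $\xi_t=z_t\in\{0,1\}$. Before the change the states are fair coin tosses. After it, state $1$ is absorbing and the transitions from $0$ are unchanged. Let $\beta\leq1/3$.

Since $\LR_t\leq2$, a feasible test has $\Pro_\infty(T=t|T\geq t)\geq\beta/2$. Under Criterion i), equality is achieved by stopping only when $z_{t-1}=z_t=1$, with probability $\beta/\Pro_\infty(z_{t-1}=1|T\geq t)$. The denominator is $1$ for $t=1$ and $\frac{1-\beta}{2-\beta}\geq\beta$ afterwards. For Criterion ii), write $\bar\nu=1+\frac12(\nu(0)+\nu(1))$. Then \eqref{eq:bellman} reads $\nu(1)=\bar\nu-\frac\beta2\nu(1)$ and $\nu(0)=\bar\nu-\beta\min\{\nu(0),\nu(1)\}$. We obtain
\[
\Gamma_{\rm i}(\beta)=\frac2\beta>\frac{4(1+\beta)}{\beta(3+2\beta)}=\Gamma_{\rm ii}(\beta).
\]

Now consider a Gaussian model in which the state drives the data at all times. Before the change,
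\[
z_t=\alpha z_{t-1}+\sigma\eta_t,\qquad\xi_t=z_t+n_t,
\]
where $0<\alpha<1$, $\sigma>0$, and all $\eta_t,n_t$ are independent $\mathcal N(0,1)$. After the change the state equation is the same, but $\f_0(\cdot|z)\sim\mathcal N(z+\mu,\kappa)$ with $\kappa>0$.

Let $z_0\sim\mathcal N(0,\rho)$, where $\rho\in(0,1)$ is the steady-state Kalman variance, $\rho=\frac{\alpha^2\rho+\sigma^2}{1+\alpha^2\rho+\sigma^2}$. Then $p_t=\mathcal N(\hat z_t,\rho)$. Two statistics play a role: the innovation $e_t=\xi_t-\alpha\hat z_{t-1}$, and the parity residual $r_t=\xi_t-\alpha\xi_{t-1}$ known from fault detection \cite{CW}. Their nominal variances are, respectively,
\[
v_1=1+\sigma^2+\alpha^2\rho\ <\ v_2=1+\sigma^2+\alpha^2 .
\]
Put $v_0=\sigma^2+\kappa$ and define $q_\gamma$ by $\Phi(-q_\gamma)=1/\gamma$, where $\Phi$ is the standard Gaussian cdf.

\begin{proposition}\label{prop}
a) If $v_0\leq v_1$, then $\beta_{\rm iv}=1/\gamma$. If $v_0>v_1$, then $\beta_{\rm iv}=2\Phi(-q_{2\gamma}\sqrt{v_1/v_0})$, attained by stopping when $|e_t|\geq q_{2\gamma}\sqrt{v_1}$.

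b) Let $\kappa=1$ and $\mu>0$. Then $\beta_{\rm iv}=1/\gamma$, while
\begin{align*}
\beta_{\rm i}=\beta_{\rm ii}&=\Phi(\mu/\sqrt{v_1}-q_\gamma),\\
\beta_{\rm iii}&=(1+o(1))\,\Phi(\mu/\sqrt{v_2}-q_\gamma),\quad\gamma\to\infty .
\end{align*}
Every memoryless test with $\Exp[T]\geq\gamma$ has $\cP_{\rm iii}(T)\leq1/\gamma$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

In part b), both $\beta_{\rm ii}/\beta_{\rm iii}$ and $\beta_{\rm iii}/\beta_{\rm iv}$ tend to infinity with $\gamma$. Against a mechanism that sees only the data, the innovation test is optimum. Against one that sees only the states, the parity test is asymptotically optimum, and it beats every memoryless test by an unbounded factor. Against one that sees both, no test improves on tossing a coin, however large the bias $\mu$.

\section{Conclusion}
The max-min theory of \cite{M19} extends to HMMs whose state controls the data before the change, once the constant threshold is replaced by a data-dependent one. Apart from ties, the optimum tests for Criteria i), ii) and iv) depend on past data only through the nominal filter. For Criterion iii) the characterization is exact, but it involves measures on hidden paths and we do not have a recursive implementation.

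\appendix
\noindent\textbf{Proof of Lemma~\ref{lem:1}:}
The law of $(z_0,\ldots,z_{t-1},\xi_1,\ldots,\xi_t)$ under $\Pro_{t-1}$ has density $\ell_t$ with respect to its nominal law, and $\Exp[\ell_t|\ccF^{\xi,z}_{t-1}]=1$. Therefore
\begin{multline}
\Pro_{t-1}(T=t|\ccF^w_{t-1})-\beta\Pro_{t-1}(T\geq t|\ccF^w_{t-1})\\
=\Exp[\ell_td_t|\ccF^w_{t-1}].
\label{eq:cond}
\end{multline}
Feasibility means that this is a.s.\ nonnegative for all $t$. Equivalently, $\Exp[\lambda\ell_td_t]\geq0$ for all $0\leq\lambda\in L^1(\ccF^w_{t-1})$. As $d_t$ is bounded and $\ccF^\xi_t$-measurable, we may condition on $\ccF^\xi_t$ and pass to $L^1$ limits.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:2}:}
By convexity,
\[
\textstyle\Exp[(\LR_t-K)^+|\ccF^\xi_{t-1}]\leq\int\omega_K\,dp_{t-1}.
\]
Under \eqref{eq:iid} we have $p_t=p_0$, so a large constant $W_t=K$ works.

In the second case put $m=\epsilon/(2b)$. Choose $K$ so that $\omega_K\leq\epsilon/2$ on $\{m(1-\theta)u\leq1\}$. Then $\omega_K\leq\epsilon/2+m(1-\theta)u$ everywhere. Let $\hat u_t=\int u\,dp_t$ and $W_t=K+m\hat u_t$. This process is uniformly integrable because $\hat u_t=\Exp[u(z_t)|\ccF^\xi_t]$. Since $\max\{W_t,\LR_t\}\leq W_t+(\LR_t-K)^+$, the left hand side in (A) is at most
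\[
K+m(\theta\hat u_{t-1}+b)+\tfrac\epsilon2+m(1-\theta)\hat u_{t-1},
\]
which equals $W_{t-1}+\epsilon$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:1}:}
For an integrable $\ccF^\xi_t$-measurable $U\geq0$ define
\[
R_t(U)=s_t(\Lambda_t-U)^++(s_{t-1}-s_t)(U-\Lambda_t)^+\geq0 .
\]
Checking the cases $U\geq\Lambda_t$ and $U<\Lambda_t$ gives
\[
s_{t-1}(\max\{U,\Lambda_t\}-\beta\Lambda_t)=s_tU+\Lambda_td_t+R_t(U).
\]
Consequently, for every test and every $\beta\leq1$,
\begin{equation}
\Exp[s_{t-1}\D_tU]=\Exp[s_{t-1}]+\Exp[s_tU]+\Exp[\Lambda_td_t+R_t(U)].
\label{eq:key}
\end{equation}
We may assume $V_0<\infty$. From $\Exp[V_{t-1}]\geq(1-\beta)\Exp[\max\{V_t,\Lambda_t\}]$ we get
\begin{equation}
\Exp[\max\{V_t,\Lambda_t\}]\leq V_0(1-\beta)^{-t}.
\label{eq:L1}
\end{equation}
So \eqref{eq:key} applies with $U=V_t$, and summation yields
\[
V_0=\Exp[T\wedge N]+\Exp[s_NV_N]+\sum_{t=1}^N\big(\Exp[\Lambda_td_t]+\Exp[R_t(V_t)]\big).
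\]
For a feasible test all terms are nonnegative by Lemma~\ref{lem:1}, and $N\to\infty$ gives the bound. Equality forces $\Exp[\Lambda_td_t]=0$ and $R_t(V_t)=0$ a.s.\ for every $t$. The latter says that $s_t=0$ on $\{\Lambda_t>V_t\}$ and $s_t=s_{t-1}$ on $\{\Lambda_t<V_t\}$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:2}:}
\emph{Tails.} Fix $\beta_0\in(0,1]$ and let $\beta\geq\beta_0$. Take $W_t$ from (A) with $\epsilon=\beta_0/2$, and put $c=2/\beta_0$. For the weights $c\LR_t$,
\begin{equation}
\D_t(cW_t)\leq1+cW_{t-1}+c\epsilon-c\beta\leq cW_{t-1}.
\label{eq:super}
\end{equation}
Summing \eqref{eq:key} over $t>N$ shows that every $\beta$-feasible test satisfies
\begin{equation}
\textstyle\sum_{t\geq N}\Exp[s_t]\leq c\,\Exp[s_NW_N]\leq\delta_N,
\label{eq:tail}
\end{equation}
where $\delta_N$ is the supremum of the middle term over all $\beta_0$-feasible tests. The case $N=0$ gives $\Exp[T]\leq cW_0$, and hence $\Exp[s_N]\leq cW_0/(N+1)$. Uniform integrability of $\{W_t\}$ now gives $\delta_N\to0$.

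\emph{Existence and continuity.} Give each $s_t$ the weak* topology of $L^\infty(\ccF^\xi_t)$. The survival processes then form a compact metrizable convex set. By Lemma~\ref{lem:1}, the set of pairs $(s,\beta)$ with $s$ being $\beta$-feasible and $\beta\geq\beta_0$ is closed. On this set $\Exp[T]$ is continuous, because by \eqref{eq:tail} it is a uniform limit of the continuous functions $\Exp[T\wedge N]$. So the supremum in \eqref{eq:Gamma} is attained and $\Gamma$ is upper semicontinuous. Being nonincreasing, $\Gamma$ is left continuous.

Let $s$ be a maximizer at $\beta$. If $\beta<\beta'<1$ and $\theta=\frac{1-\beta'}{1-\beta}$, then $\{\theta^ts_t\}$ is $\beta'$-feasible, since $d_t$ is replaced by $\theta^td_t$. Letting $\beta'\downarrow\beta$ proves right continuity.

If $0<\beta'<\beta$, replace $s_1$ by $1-\frac{\beta'}\beta(1-s_1)$ and keep all other terms. At level $\beta'$ this replaces $d_1$ by $\frac{\beta'}\beta d_1$ and decreases no other $d_t$, so the new test is $\beta'$-feasible. Its mean is strictly larger, because $\Exp[\LR_1(1-s_1)]\geq\beta$ implies $\Exp[1-s_1]>0$. Hence $\Gamma$ is strictly decreasing.

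\emph{Duality.} We claim, without using (A), that for every integrable $\ccF^\xi_N$-measurable $U\geq0$,
\begin{equation}
\inf_\Lambda\D_1\cdots\D_NU=\max_{\cP(T)\geq\beta}\Exp[(T\wedge N)+s_NU].
\label{eq:finite}
\end{equation}
Apply \eqref{eq:key} to $U_t=\D_{t+1}\cdots\D_NU$ and sum over $t\leq N$. All the terms $R_t(U_t)$ vanish for the test that stops when $\Lambda_t\geq U_t$. Therefore
\[
\D_1\cdots\D_NU=\max_s\Exp\Big[(T\wedge N)+s_NU+\sum_{t=1}^N\Lambda_td_t\Big],
\]
with the maximum over all survival processes. The expectation is affine and continuous in each of $s$ and $\Lambda$. Both range over convex sets, and the first set is compact. Under these conditions Sion's minimax theorem \cite{Sion} allows us to exchange $\inf_\Lambda$ and $\max_s$. The infimum of $\sum_{t\leq N}\Exp[\Lambda_td_t]$ is $0$ if the conditions of Lemma~\ref{lem:1} hold for $t\leq N$, and $-\infty$ otherwise. Setting $s_t=0$ for $t>N$ meets the remaining conditions. This proves \eqref{eq:finite}.

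Now take $\beta_0=\beta$ and extend any $\Lambda_1,\ldots,\Lambda_N$ by $\Lambda_t=c\LR_t$ for $t>N$. By \eqref{eq:V} and \eqref{eq:super}, $V_N\leq cW_N$, so $V_0\leq\D_1\cdots\D_N(cW_N)$. Then \eqref{eq:finite} gives $\inf_\Lambda V_0\leq\Gamma(\beta)+\delta_N$. Let $N\to\infty$ and use Theorem~\ref{th:1}.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:3}:}
\emph{Compactness of weights.} We first show that, for Criterion i) and under (C) for Criterion iii), every $L^1$-bounded sequence in $\cC_t$ has a subsequence converging a.s.\ to an element of $\cC_t$ of the stated form. For i) this is clear.

For iii), let $k(\cdot|x)$ be the integrand in \eqref{eq:mix}, which is a pdf in $(\xi_1,\ldots,\xi_t)$. By Bayes' formula, $\Exp[\lambda\ell_t|\ccF^\xi_t]=\Lambda^\pi_t$, where $\pi$ is the image of $\lambda\,d\Pro_\infty$ under $x$. By (C) and Scheff\'e's lemma, $x\mapsto k(\cdot|x)$ is $L^1$-continuous. Take for $\lambda$ the normalized indicators of balls shrinking to a point $x\in\mathcal X_t$. In the limit we see that $k(\cdot|x)$ is absolutely continuous with respect to the nominal law, and that the point mass at $x$ gives an element of $\cC_t$. Since $\cC_t$ is a closed convex cone, $\Lambda^\pi_t\in\cC_t$ for every finite $\pi$ on $\mathcal X_t$, and $\Exp[\Lambda^\pi_t]=\pi(\mathcal X_t)$.

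Given a bounded sequence in $\cC_t$, approximate its $n$th term within $2^{-n}$ in $L^1$ by some $\Lambda_t^{\pi^n}$. The errors tend to $0$ a.s. The measures $\pi^n$ have bounded mass, so a subsequence converges vaguely to a finite measure $\pi$ on $\mathcal X_t$. For fixed observations, $k$ is continuous in $x$ and vanishes at infinity. Hence $\Lambda^{\pi^n}_t\to\Lambda^\pi_t$ a.s.\ along the subsequence. For $t=1$ only the part of (C) concerning $\h_0$ has been used.

\emph{Part b).} Take weights $\Lambda^n$ with $V_0(\Lambda^n)\to\Gamma(\beta)$. By \eqref{eq:L1} and a diagonal argument, we may assume that $\Lambda^n_t\to\Lambda_t\in\cC_t$ a.s.\ for every $t$. The function $\max\{v,\lambda\}-\beta\lambda$ is nonnegative, continuous, and nondecreasing in $v$. So $N$ applications of the conditional Fatou lemma give
\[
\D_1\cdots\D_N0\leq\liminf_n\D^n_1\cdots\D^n_N0\leq\Gamma(\beta),
\]
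where $\D^n_t$ is built from $\Lambda^n_t$. Letting $N\to\infty$ shows that $V_0(\Lambda)=\Gamma(\beta)$. Optimum tests exist by Theorem~\ref{th:2}, and each gives equality in Theorem~\ref{th:1}. Each is therefore a Shewhart test for $\Lambda$.

Let $l={\rm i}$, let $T$ be optimum, and suppose $\Exp[s_{t-1}]>0$. If $c_t=0$, then $\Lambda_t<V_t$, so $s_t=s_{t-1}$ and $\Exp[\LR_td_t]<0$, contradicting feasibility. Thus $c_t>0$, and Theorem~\ref{th:1} gives $\Exp[\LR_td_t]=0$. This means that $\Pro_{t-1}(T=t|T\geq t)=\beta$. It also gives $\Exp[\LR_ts_t]=(1-\beta)\Exp[s_{t-1}]>0$, so the argument continues by induction.

\emph{Part a), measurability.} We use the following case of the selection theorem of \cite{BP}. If a Borel subset of a product $X\times Y$ of Polish spaces has nonempty compact sections in $Y$, then a real Borel function on it that is continuous in $y$ has a maximizer $y(x)$ that is Borel in $x$.

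Here $X$ is the set of laws $p$, and $Y$ is the compact metrizable set of functions $0\leq\varphi\leq1$ with the weak* topology. The sets $\cA_{\rm ii}(p)$ and $\cA_{\rm iv}(p)$ are the zero sets of
\[
\textstyle\big(\beta-\int\varphi\h_0(\xi|p)d\xi\big)^+,\quad\int\big(\beta-\int\varphi\h_0(\xi|z)d\xi\big)^+p(dz).
\]
These functions, and the integral in \eqref{eq:bellman} with $\nu^n\leq n$ in place of $\nu$, are Borel in $p$ and continuous in $\varphi$. Hence they are jointly Borel. By induction, each $\nu^n$ is Borel and each step of the iteration has a Borel maximizer. Monotone convergence and an exchange of suprema show that $\nu$ solves \eqref{eq:bellman}.

The choice $\varphi\equiv\beta$ gives
\begin{equation}
\textstyle\nu(p)\geq1+(1-\beta)\int\nu(\Pi(p,\xi))\h_\infty(\xi|p)d\xi .
\label{eq:int}
\end{equation}
So wherever $\nu(p)<\infty$, the integral in \eqref{eq:bellman} is continuous in $\varphi$ and a Borel maximizer $\varphi_p$ exists. Elsewhere put $\varphi_p\equiv1$. Versions of the maximizers that are jointly measurable in $(p,\xi)$ are obtained by martingale convergence, from averages over refining finite partitions of the observation space.

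\emph{Part a), optimality.} For any test write $s_t=s_{t-1}(1-\psi_t)$, and regard $\psi_t$ as a function of $\xi_t$ with the past fixed. Then $d_t=s_{t-1}(\psi_t-\beta)$. Given $\ccF^\xi_{t-1}$, the state $z_{t-1}$ has law $p_{t-1}$. So \eqref{eq:cond} shows that the test is feasible if and only if $\psi_t\in\cA_l(p_{t-1})$ a.s.\ on $\{s_{t-1}>0\}$, for all $t$. For a feasible test, \eqref{eq:bellman} therefore gives
\begin{equation}
\Exp[s_{t-1}\nu(p_{t-1})]\geq\Exp[s_{t-1}]+\Exp[s_t\nu(p_t)],
\label{eq:dp}
\end{equation}
and summation gives $\Exp[T]\leq\nu(p_0)$.

Next follow a feasible test up to time $N$, then use in turn the maximizers that define $\nu^n,\ldots,\nu^1$, and then stop. The resulting test $s'$ is feasible, and by \eqref{eq:tail},
\[
\textstyle\Exp[s_N\nu^n(p_N)]=\sum_{t=N}^{N+n-1}\Exp[s'_t]\leq\delta_N .
\]
Hence $\Exp[s_N\nu(p_N)]\leq\delta_N$. In particular $\nu(p_0)<\infty$, and \eqref{eq:int} gives $\nu(p_t)<\infty$ a.s.\ for all $t$. So $\TS_l$ is feasible and satisfies \eqref{eq:dp} with equality. It follows that
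\[
\nu(p_0)=\Exp[\TS_l\wedge N]+\Exp[s_N\nu(p_N)]\leq\Exp[\TS_l]+\delta_N .
\]
Letting $N\to\infty$ proves $\Exp[\TS_l]=\nu(p_0)=\Gamma_l(\beta)$.

\emph{Part a), form of the test.} Fix $p$ with $\nu(p)<\infty$, and start the model from $p_0=p$. Apply \eqref{eq:finite} with $N=1$ and $U=\nu(p_1)$, which is integrable by \eqref{eq:int}. The right hand side equals $\nu(p)$ and is attained by $s_1=1-\varphi_p$.

At $t=1$ the cones of Criteria ii) and iv) coincide with those of i) and iii), respectively. Since $\D_1U\geq(1-\beta)\Exp[\Lambda_1]$, compactness of weights and Fatou's lemma provide a minimizer
\[
\Lambda_1=c(p)\,\h_0(\xi_1|\pi_p)/\h_\infty(\xi_1|p).
\]
Here $\pi_p=p$ for ii), and $\pi_p$ is a probability measure on $\operatorname{supp}p$ for iv). By \eqref{eq:key}, $R_1(U)=0$ a.s.\ and $\Exp[\Lambda_1d_1]=0$. The first equality is the form \eqref{eq:S24}. It also forces $c(p)>0$, since $\varphi_p$ is not a.s.\ zero. For iv), the second equality says that $\int\varphi_p(\xi)\h_0(\xi|z)d\xi-\beta$ has zero $\pi_p$-integral. This function of $z$ is continuous, hence nonnegative on $\operatorname{supp}p$, so it vanishes $\pi_p$-a.e.\qed

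\medskip
\noindent\textbf{Proof of Proposition~\ref{prop}:}
\emph{Criterion iv).} For $p=\mathcal N(\hat z,\rho)$ we have $\h_\infty(\cdot|p)\sim\mathcal N(\alpha\hat z,v_1)$, while $\h_0(\cdot|z)\sim\mathcal N(\alpha z+\mu,v_0)$. By continuity, members of $\cA_{\rm iv}(p)$ have power at least $\beta$ at every $z$. Put $z^*=\hat z-\mu/\alpha$.

If $v_0\leq v_1$, mixing $\h_0(\cdot|z)$ over $z\sim\mathcal N(z^*,(v_1-v_0)/\alpha^2)$ produces $\h_\infty(\cdot|p)$. So $a=\beta$ in \eqref{eq:a}. If $v_0>v_1$, the Neyman--Pearson test against $z^*$ stops for large $|\xi-\alpha\hat z|$. Its power is smallest at $z^*$, so it attains the minimum in \eqref{eq:a}. (The same argument appears in the example of \cite{M19}.) In both cases $a$ does not depend on $\hat z$, so $\Gamma_{\rm iv}(\beta)=1/a$, and part a) follows.

From now on $\kappa=1$ and $\mu>0$, so $v_0<v_1$.

\emph{Criteria i) and ii).} The variables $\LR_t=\exp\{(\mu e_t-\mu^2/2)/v_1\}$ are identically distributed and independent of the past. Stopping when $e_t\geq q_\gamma\sqrt{v_1}$ gives mean $\gamma$ and $\cP_{\rm ii}=\beta$, with $\beta=\Phi(\mu/\sqrt{v_1}-q_\gamma)$. Let $K$ be the value of $\LR_t$ at this threshold. For $\Lambda_t=\gamma\LR_t/K$ we have
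\[
\D_t\gamma=1+\gamma(1-1/\gamma)+\gamma\beta/K-\gamma\beta/K=\gamma .
\]
Hence $\gamma\leq\Gamma_{\rm ii}(\beta)\leq\Gamma_{\rm i}(\beta)\leq V_0\leq\gamma$.

\emph{Memoryless tests.} Suppose a test stops with probability $\varphi(\xi_t)$ and is $\beta$-feasible for iii). Then $\varphi$ has power at least $\beta$ at every $z$. As $\h_\infty(\cdot|z)=\h_0(\cdot|z-\mu/\alpha)$, its false alarm probability is also at least $\beta$ from every state. So $\Exp[T]\leq1/\beta$.

\emph{Criterion iii).} Given $\beta$, define $y$ and $a$ by $\beta=\Phi\big(\frac{\mu-y}{\sqrt{v_2}}\big)$ and $a=\Phi\big(\frac{-y}{\sqrt{v_2}}\big)$. It suffices to show that $a\Gamma_{\rm iii}(\beta)\to1$ as $\beta\to0$. Indeed, $\beta$ is a concave increasing function of $a$ that vanishes at $0$, so $a\sim1/\gamma$ implies the stated formula.

For the lower bound, stop at time $1$ with probability $\beta$, and otherwise at $T'=\inf\{t\geq2:r_t\geq y\}$. Under $\Pro_{t-1}$ with $t\geq2$,
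\[
r_t=\mu+\sigma\eta_t+n_t-\alpha n_{t-1}.
\]
Given $\ccF^z_{t-1}$ and $n_{t-1}$, the events $\{T\geq t\}$ and $\{r_t\geq y\}$ are independent, and both conditional probabilities are nonincreasing in $n_{t-1}$. By Chebyshev's association inequality, the detection probability is at least $\Pro_{t-1}(r_t\geq y|\ccF^z_{t-1})=\beta$. So the test is feasible.

Under $\Pro_\infty$ the residual $r_t$ is independent of $\ccF^\xi_{t-2}$. Hence $T'$ is a.s.\ finite and $\Pro_\infty(T'=t)\leq a\Pro_\infty(T'>t-2)$. Summing gives $a\Exp[T']\geq1$, and therefore $a\Gamma_{\rm iii}(\beta)\geq1-\beta$.

For the upper bound, fix $t\geq2$. Let $\lambda$ be the density that shifts the last coordinate of the nondegenerate Gaussian vector $(z_0,\ldots,z_{t-1})$ by $-\alpha\mu/v_2$. Under $\lambda\ell_t\,d\Pro_\infty$ the vector $(\xi_1,\ldots,\xi_t)$ is Gaussian with its nominal covariance and with mean
\[
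\frac\mu{v_2}(0,\ldots,0,-\alpha,1+\sigma^2)=\frac\mu{v_2}\big(\operatorname{Cov}(\xi_k,r_t)\big)_{k\leq t}.
\]
Therefore $M_t=\exp\{(\mu r_t-\mu^2/2)/v_2\}$ belongs to $\cC_t$. It has mean $1$ and is independent of $\ccF^\xi_{t-2}$. With $\Delta_t=s_{t-1}-s_t$, Lemma~\ref{lem:1} gives, for every feasible test,
\[
\beta\Exp[s_{t-2}]\leq\Exp[M_t\Delta_t]+\beta\Exp[M_t\Delta_{t-1}].
\]
Let $G(m)=\Exp[(M_t-m)^+]$. Whenever $0\leq\Delta\leq s_{t-2}$,
\[
\Exp[M_t\Delta]\leq m\Exp[\Delta]+G(m)\Exp[s_{t-2}].
\]
For $\Delta_t$ use $m=K$, where $K$ is now the value of $M_t$ at $r_t=y$, so that $G(K)=\beta-Ka$. For $\Delta_{t-1}$ use a fixed $m>0$. Sum over $t\geq2$, recalling that $\Exp[T]<\infty$ and $\sum_t\Delta_t\leq1$. This gives
\[
\Big(1-\frac\beta{Ka}G(m)\Big)a\,\Exp[T]\leq1+\frac{\beta m}K .
\]
As $\beta\to0$ we have $K\to\infty$. Also $\beta/(Ka)\to1$, since it is the quotient of the Gaussian Mills ratios at $(y-\mu)/\sqrt{v_2}$ and $y/\sqrt{v_2}$. Thus $\limsup a\Gamma_{\rm iii}(\beta)\leq1/(1-G(m))$, and $m\to\infty$ completes the proof.\qed

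\begin{thebibliography}{99}
\bibitem{Boj} T. Bojdecki, ``Probability maximizing approach to optimal stopping and its application to a disorder problem,'' \emph{Stochastics}, vol.~3, pp.~61--71, 1979.
\bibitem{BP} L. D. Brown and R. Purves, ``Measurable selections of extrema,'' \emph{Ann. Stat.}, vol.~1, no.~5, pp.~902--912, 1973.
\bibitem{CW} E. Y. Chow and A. S. Willsky, ``Analytical redundancy and the design of robust failure detection systems,'' \emph{IEEE Trans. Autom. Control}, vol.~29, no.~7, pp.~603--614, 1984.
\bibitem{FJM} J. J. Ford, J. James, and T. L. Molloy, ``Exactly optimal Bayesian quickest change detection for hidden Markov models,'' arXiv:2009.00150, 2020.
\bibitem{Fuh} C.-D. Fuh, ``SPRT and CUSUM in hidden Markov models,'' \emph{Ann. Stat.}, vol.~31, no.~3, pp.~942--977, 2003.
\bibitem{FT} C.-D. Fuh and A. G. Tartakovsky, ``Asymptotic Bayesian theory of quickest change detection for hidden Markov models,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, pp.~511--529, 2019.
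\bibitem{Leh} E. L. Lehmann, ``On the existence of least favorable distributions,'' \emph{Ann. Math. Stat.}, vol.~23, no.~3, pp.~408--416, 1952.
\bibitem{M14} G. V. Moustakides, ``Multiple optimality properties of the Shewhart test,'' \emph{Seq. Anal.}, vol.~33, pp.~318--344, 2014.
\bibitem{M15} G. V. Moustakides, ``Optimum Shewhart tests for Markovian data,'' in \emph{Proc. 53rd Allerton Conf.}, pp.~822--826, 2015.
\bibitem{M19} G. V. Moustakides, ``Detecting changes in hidden Markov models,'' arXiv:1901.08434, 2019.
\bibitem{PK} M. Pollak and A. M. Krieger, ``Shewhart revisited,'' \emph{Seq. Anal.}, vol.~32, pp.~230--242, 2013.
\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, pp.~171--176, 1958.
\bibitem{Taj} A. Tajer, ``Pollak's minimax quickest change detection: Non-asymptotic optimality,'' arXiv:2608.29491, 2026.
\bibitem{TH} A. Tajer and J. Heydari, ``Probability-maximizing change detection: Finite-window optimality,'' arXiv:2609.02570, 2026.
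\end{thebibliography}
\end{document}
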